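# The cost of simulating from a black-box characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a characteristic function are needed to simulate from it. We construct an algorithm which, for every distribution on $\mathbb R^d$, returns a point that lies within $\varepsilon$ of an exact sample with prescribed probability. If $K$ balls of radius proportional to $\varepsilon$ carry most of the mass, it uses about $dK^{1+\gamma}$ evaluations, for any fixed $\gamma>0$, without knowing $K$ or the balls. Conversely, for every bounded set with covering number $K$, any algorithm needs about $K/\sqrt d$ evaluations for some distribution concentrated near that set. This holds even if the evaluations are exact and adaptive and only one sample is requested. Finally, we show that black-box simulation of multivariate stable distributions requires exponentially many evaluations in $d$.

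KEYWORDS: Characteristic function, random variate generation, covering number, stable distribution

## 1 Introduction

Many distributions are specified through their characteristic function and have no other tractable description. In the black-box version of the simulation problem, one may evaluate this function at any argument but is told nothing else about the distribution. Devroye [8] judged that there is little scope for universal methods in this setting. It is therefore natural to ask whether one algorithm can simulate from every characteristic function with a guaranteed error, and what determines its cost.

The classical generators [6, 7] and the numerical inversion method of [4] are univariate and rely on regularity conditions. Brück [1] removed these restrictions by training a neural network on a loss that involves only the characteristic function. The resulting guarantee is in the Maximum-Mean-Discrepancy (MMD) metric and concerns a global minimizer of the loss. That paper asks for guarantees on quantiles and expectations, and for a universal generator that adapts to unknown tails.

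Related questions have been studied in theoretical computer science. Sparse Fourier transforms [11, 12, 13] recover finitely many separated atoms. In particular, [13] recovers $K$ atoms from about $dK$ evaluations, provided that the remainder of the signal is small compared with each of them. Chen et al. [3] recover arbitrary distributions on the torus in Wasserstein distance from exponentially many Fourier coefficients. They also prove lower bounds, which require the evaluations to be band-limited or noisy. A black box is neither. Combinations of its values approximate derivatives of any order, and this can make simulation exponentially easier (see Remark 3).

The algorithm of this paper involves neither inversion nor training. It uses the characteristic function to simulate, exactly, a few noisy measurements of a sample that has not yet been drawn. Once these measurements confine the sample to a small ball, it finds that ball.

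**Contribution:** We show that the cost of black-box simulation is governed by a covering number. For *every* bounded set $S\subset\mathbb R^d$, the optimal number $n^\star$ of evaluations for simulating, to accuracy $\varepsilon$, the distributions concentrated near $S$ satisfies
$$\frac{N(S,3\varepsilon)}{\sqrt d}\ \lesssim\ n^\star\ \lesssim\ d\,N(S,\varepsilon/C_\gamma)^{1+\gamma}$$
for every $\gamma>0$, up to logarithmic terms. The upper bound is attained by an algorithm that does not know $S$ and is accurate for all distributions. The lower bound holds for all adaptive randomized algorithms with exact evaluations.

The main application proposed in [1] is the simulation of increments of Lévy processes, with multivariate stable distributions as the test case. Our algorithm covers these distributions, since it needs no moments. One might hope that their structure also removes the curse of dimensionality. We prove that it does not, for any index $\alpha\in(0,2)$.

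Section 2 constructs the generator. Section 3 states its guarantees and the lower bound, Section 4 treats stable distributions, and Section 5 discusses what remains open. All proofs are in the supplementary material.

## 2 Construction of the generator

Let $P$ be a probability measure on $\mathbb R^d$ with characteristic function $\Phi_P(z)=\int e^{iz\cdot x}P(\mathrm dx)$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball.

An *algorithm* is a measurable rule which, given a random seed and the complex numbers received so far, either requests $\Phi_P(z)$ at some $z\in\mathbb R^d$ or stops with an output $Y$. Arithmetic is exact and only evaluations are counted. The algorithm is *$(\varepsilon,\delta)$-accurate* for $P$ if $Y$ can be coupled with some $X\sim P$ so that
$$\mathbb P(|Y-X|>\varepsilon)\le\delta .$$
For $\varepsilon=\delta$ this is closeness in the Prokhorov metric. For every $1$-Lipschitz function $h$ and every $t\in\mathbb R$, it implies
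$$\mathbb P(h(X)\le t-\varepsilon)-\delta\le\mathbb P(h(Y)\le t)\le\mathbb P(h(X)\le t+\varepsilon)+\delta. \tag{1}$$
If $h$ is also bounded, then $|\mathbb Eh(Y)-\mathbb Eh(X)|\le\varepsilon+2\delta\sup|h|$.

Fix $\varepsilon>0$, $\delta\in(0,1/2]$ and $\gamma\in(0,1]$. Choose $b>16$ with $1-8/b>1/(1+\gamma)$, and then an integer $q>4b$ so large that
$$\kappa:=2(4b/q)^{1-8/b}\le(16q)^{-1/(1+\gamma)}. \tag{2}$$
Both $b$ and $q$ depend only on $\gamma$. Put $r=\varepsilon/32$ and $L=\lceil\log_2(8/\delta)\rceil$.

### 2.1 Measuring a sample that has not been drawn

Consider the Fejér kernel
$$F(u)=\Big|\frac1q\sum_{a=0}^{q-1}e^{iau}\Big|^2=\sum_{|a|<q}F_ae^{iau},\qquad F_a=\frac{q-|a|}{q^2}.$$
Imagine that $X\sim P$ is observed through the *measurements* $(W_j,\theta_j)_{j\ge1}$, where
$$\theta_j=W_j\cdot X+\xi_j\pmod{2\pi}. \tag{3}$$
Here $W_j\sim\mathcal N(0,r^{-2}I_d)$, the noise $\xi_j$ has density $qF/(2\pi)$ on $[-\pi,\pi]$, and $X,W_1,\xi_1,W_2,\xi_2,\dots$ are independent.

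By Bayes' formula, the conditional law $P_m$ of $X$ given $m$ measurements is proportional to $\prod_{j\le m}F(W_j\cdot x-\theta_j)P(\mathrm dx)$. Expanding the product shows that its characteristic function is $\Phi_m=\Psi_m/\Psi_m(0)$, where
$$\Psi_m(z)=\sum_{|a_1|,\dots,|a_m|<q}\Big(\prod_{j=1}^mF_{a_j}e^{-ia_j\theta_j}\Big)\,\Phi_P\Big(z+\sum_{j=1}^ma_jW_j\Big). \tag{4}$$
Almost surely $\Psi_m(0)>0$. Given $W_m$ and the earlier measurements, $\theta_m$ has density
$$\theta\mapsto\frac q{2\pi}\sum_{|a|<q}F_ae^{-ia\theta}\,\Phi_{m-1}(aW_m), \tag{5}$$
where $\Phi_0=\Phi_P$. This density is at most $q/(2\pi)$, so it can be sampled by rejection.

Hence the measurements can be simulated exactly without access to $X$. Moreover, $\Phi_m$ is again a black box, and each of its values costs at most $(2q)^m$ evaluations of $\Phi_P$.

### 2.2 Locating the sample

Measuring until every coordinate of $X$ is determined would take exponentially many evaluations in $d$. However, if $X$ lies near one of $K$ points, then $P_m$ is already concentrated after about $\log K/\log q$ measurements. It remains to find where.

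For $G\sim\mathcal N(0,I_d)$, $y\in\mathbb R^d$ and $s>0$, define
$$V_m(y,s)=4s\,G\;\Im\Big(e^{-iG\cdot y/(4s)}\,\Phi_m\big(G/(4s)\big)\Big),$$
$$D_m(y)=\sum_{j=0}^L(-1)^j\binom Lj\,\Re\Big(e^{-i\sqrt j\,G\cdot y/\varepsilon}\,\Phi_m\big(\sqrt j\,G/\varepsilon\big)\Big).$$
Since $\mathbb E\cos(G\cdot u)=e^{-|u|^2/2}$ and $\mathbb E[G\sin(G\cdot u)]=ue^{-|u|^2/2}$, we have
$$\mathbb E_GV_m(y,s)=\int(x-y)\,e^{-|x-y|^2/(32s^2)}P_m(\mathrm dx), \tag{6}$$
$$\mathbb E_GD_m(y)=\int\big(1-e^{-|x-y|^2/(2\varepsilon^2)}\big)^LP_m(\mathrm dx). \tag{7}$$
The first quantity points from $y$ towards the mass of $P_m$. The second is small only if nearly all of that mass is close to $y$.

> **Algorithm 1: Simulation from a black-box characteristic function**
>
> **Input:** $\Phi_P$, $\varepsilon$, $\delta$, $\gamma$.
>
> **For** $m=1,2,\dots$:
>
> 1. *Measure.* Draw $W_m\sim\mathcal N(0,r^{-2}I_d)$, and draw $\theta_m$ from (5).
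> 2. *Locate.* Set $y=0$. For $j=2^m,2^m-1,\dots,1$, add to $y$ the average of $256\,d\,4^m$ independent copies of $V_m(y,2^j\varepsilon/8)$. Call the result $y_m$.
> 3. *Check.* If the average of $288^L2^m$ independent copies of $D_m(y_m)$ is at most $3\cdot6^{-L}$, stop and return $Y=y_m$.

**Remark 1.** The arguments at which $\Phi_P$ is evaluated in a given round depend only on the Gaussian vectors $W_j$ and $G$. The values can therefore be stored. Repeating the algorithm with fresh angles then gives further outputs, which are conditionally independent given these vectors, without any new evaluations in the stored rounds.

**Remark 2.** Several ingredients are known from other contexts. Sampling by simulating an observation process is the principle of stochastic localization [14]. The noise in (3) is that of quantum phase estimation [5], and filters like (4) are standard in sparse Fourier transforms [11]. Step 2 is a mean-shift iteration [10] computed with random Fourier features [15].

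## 3 Theoretical guarantees

The first result makes no assumption on $P$.

**Theorem 3.1.** *There is a constant $C$, depending only on $\gamma$, with the following property. For every $d$ and every probability measure $P$ on $\mathbb R^d$, the run of Algorithm 1 can be coupled with $X\sim P$ so that:*

1. *The algorithm stops almost surely, and $\mathbb P(|Y-X|>\varepsilon)\le\delta$.*
2. *For all $K\ge1$, $R>0$ and $c_1,\dots,c_K\in B(0,R)$, the number $n_{\rm ev}$ of evaluations satisfies*
$$\mathbb P\Big(\min_k|X-c_k|\le\frac\varepsilon C,\ \ n_{\rm ev}>C\delta^{-C}d\,\big(K^{1+\gamma}+\log^C(3+R/\varepsilon)\big)\Big)\le\delta .$$

Together with (1), this gives the guarantees for quantiles and bounded Lipschitz expectations that were sought in [1], although for a different generator. The extent $R$ of the region enters only through a logarithm and need not be known.

The second result shows that the dependence on $K$ is nearly optimal for every configuration of separated points.

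**Theorem 3.2.** *There is a universal constant $c>0$ with the following property. Let $\eta\in(0,1/2)$, $0<\rho\le\varepsilon$ and $K\ge2$. Let $x_1,\dots,x_K\in B(0,R)$ have pairwise distances greater than $3\varepsilon$, and suppose that*
$$1\le n\le\frac{c\,\eta^2K}{\sqrt d\,\log^3(dKR/\rho)} .$$
*For every algorithm that makes at most $n$ evaluations, there are a probability measure $P$ and a finite set $A\subset\bigcup_iB(x_i,\rho)$ such that the output $Y$ on input $\Phi_P$ satisfies*
$$P(A)\ge1-\eta\qquad\text{and}\qquad\mathbb P\big(\operatorname{dist}(Y,A)\le\varepsilon\big)\le\eta .$$

Thus the output usually misses a set that carries almost all of the target, even if the algorithm knows $x_1,\dots,x_K$.

The difficulty in the proof is that one exact value can carry unlimited information. We deal with this by hiding a small random measure inside the target. It acts as Gaussian noise on *every* linear combination of $n$ evaluations, however large or close together their arguments are. Its construction rests on a sampling inequality for exponential sums with arbitrary frequencies (Lemma 2).

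To combine the two theorems, let $N(S,\varepsilon)$ be the least number of balls of radius $\varepsilon$, centred in $S$, that cover $S$. Let $n^\star(S,\rho,\varepsilon,\delta)$ be the least $n$ for which some algorithm with at most $n$ evaluations is $(\varepsilon,\delta)$-accurate for every $P$ with
$$P\big(\{x:\operatorname{dist}(x,S)\le\rho\}\big)\ge1-\delta/3. \tag{8}$$

**Corollary 3.3.** *There are a universal $c>0$ and a constant $C=C(\gamma)$ such that, for every nonempty $S\subset B(0,R)$, all $0<C\rho\le\varepsilon\le R$ and all $\delta\in(0,1/2]$,*
$$\left\lfloor\frac{c\,\delta^2N(S,3\varepsilon)}{\sqrt d\,\log^3\big(dN(S,3\varepsilon)R/\rho\big)}\right\rfloor\le n^\star(S,\rho,\varepsilon,\delta)\le C\delta^{-C}d\,\Big(N(S,\varepsilon/C)^{1+\gamma}+\log^C(3+R/\varepsilon)\Big).$$
*In particular, if $S$ has box-counting dimension $k>0$, then $n^\star(S,\varepsilon^2,\varepsilon,\delta)=\varepsilon^{-k+o(1)}$ as $\varepsilon\to0$.*

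For the unit ball we have $N(S,3\varepsilon)\ge(3\varepsilon)^{-d}$, so every universal method suffers from the curse of dimensionality. This includes the method of [1], whatever network and optimizer are used. On the other hand, suppose that the target is the image of a bounded $d'$-dimensional random vector under a Lipschitz map, as is common in generative modeling. Then the upper bound is exponential only in $d'$ and is linear in $d$.

**Remark 3.** Some slack as in (8) is necessary. Suppose that $P$ is supported exactly on $\{0,1\}^d$, and let $a\in\{0,1\}^j$. Then $(X_1,\dots,X_j)=a$ if and only if $\sum_{i\le j}(2a_i-1)X_i=\sum_{i\le j} a_i$. The sum on the left takes values in $j+1$ consecutive integers, so $j+1$ evaluations give its law. Hence $O(d^2)$ evaluations suffice to sample $X$ exactly, coordinate by coordinate; compare [19]. By Theorem 3.2, allowing a small displacement of the vertices and one percent of mass elsewhere raises the cost to at least $2^{d-O(\log d)}$.

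## 4 Stable distributions

The hard distributions in Theorem 3.2 are constructed for the purpose of the proof. The next result concerns a class that occurs in applications. For $\alpha\in(0,2)$, let $\mathcal S_{\alpha,d}$ consist of the symmetric stable distributions with
$$\Phi_P(z)=\exp\Big(-\int_{S^{d-1}}|z\cdot u|^\alpha\Lambda(\mathrm du)\Big),\qquad\Lambda(S^{d-1})\le1 .$$

**Theorem 4.1.** *For every $\alpha\in(0,2)$ there are $c_\alpha,C_\alpha>0$ such that the following holds whenever $0<\delta\le c_\alpha$ and $d\ge C_\alpha\log(1/\delta)$. If an algorithm with at most $n$ evaluations is $(1,\delta)$-accurate for all $P\in\mathcal S_{\alpha,d}$, then*
$$n\ge\big(c_\alpha\delta^{-1/\alpha}\big)^d .$$
*Conversely, for every $\gamma\in(0,1]$ there is a constant $C_{\alpha,\gamma}$ such that $(C_{\alpha,\gamma}\,\delta^{-1/\alpha})^{(1+\gamma)d}$ evaluations suffice.*

The proof shows that the obstruction lies in the tails. A large value of $X$ typically points in the direction of a single jump, and few evaluations cannot reveal where such directions lie. The lower bound concerns black-box access only. It does not apply to series methods, which are able to sample from $\Lambda$.

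## 5 Conclusion and Discussion

### 5.1 Conclusion

Universal simulation from a black-box characteristic function is possible, with a guarantee that covers quantiles and requires no smoothness or moments. Its cost is essentially the number of small balls needed to cover the bulk of the target. Exact, adaptive evaluations cannot substantially reduce this cost, and the resulting curse of dimensionality is already present for stable distributions.

### 5.2 Discussion

The two bounds of Corollary 3.3 differ by the exponent $1+\gamma$, by a constant factor in the radius, by logarithmic terms, and by factors polynomial in $d$ and $1/\delta$. We do not know the exact dependence on $d$ and $\delta$. The constants in Algorithm 1 were chosen to keep the proof short and are far too large for direct use. We have also not analysed rounding errors.

The exceptional mass in Theorem 3.2 has unbounded support. For classes that exclude such perturbations, such as log-concave distributions, Theorem 3.1 still applies, but Remark 3 shows that the covering number may overestimate the cost. It would be interesting to identify the classes for which this happens.

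## References

[1] F. Brück. Generative neural networks for characteristic functions. arXiv:2401.04778, 2024.

[2] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

[3] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. A. Servedio and T. Yang. Model-agnostic distribution recovery in high dimension via Fourier measurements. arXiv:2511.07846, 2025.

[4] Z. Chen, L. Feng and X. Lin. Simulating Lévy processes from their characteristic functions and financial applications. *ACM Trans. Model. Comput. Simul.* 22, 2012.

[5] R. Cleve, A. Ekert, C. Macchiavello and M. Mosca. Quantum algorithms revisited. *Proc. R. Soc. Lond. A* 454, 1998.

[6] L. Devroye. On the computer generation of random variables with a given characteristic function. *Comput. Math. Appl.* 7, 1981.

[7] L. Devroye. An automatic method for generating random variates with a given characteristic function. *SIAM J. Appl. Math.* 46, 1986.

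[8] L. Devroye. Nonuniform random variate generation. *Handbooks in Operations Research and Management Science* 13, 2006.

[9] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[10] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 1975.

[11] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

[12] Y. Jin, D. Liu and Z. Song. Super-resolution and robust sparse continuous Fourier transform in any constant dimension: nearly linear time and sample complexity. arXiv:2005.06156, 2020.

[13] A. Kalavasis, P. K. Kothari, S. Li and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.

[14] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

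[15] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[16] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.

[17] C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.* 46, 1945.

[18] N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

[19] H. Zhang, B. Juba and G. Van den Broeck. Probabilistic generating circuits. *ICML*, 2021.

---

**SUPPLEMENTARY MATERIAL**

## A Proof of Theorem 3.1

By (5), the measurements drawn by the algorithm have the same law as those in (3). We may therefore assume that they are generated from $X\sim P$ by (3), which defines the coupling. We let all rounds be carried out and denote by $T$ the first round whose check succeeds. The vectors $G$ are independent of $X$ and of the measurements. Thus $P_m$ is also the conditional law of $X$ given everything computed in the first $m$ rounds.

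We first state a lemma, which is proved after the theorem.

**Lemma 1.**

1. *Let $c_1,\dots,c_K\in\mathbb R^d$ and $A=\bigcup_kB(c_k,r/q)$. Let $E_m$ be the event that $P_m(B(c_k,r))\ge1-6^{-L}$ for some $k$. Then*
$$\mathbb P(X\in A,\ E_m^c)\le e^{-m/b}+6^LK\kappa^m .$$
2. *Condition on the first $m$ measurements. If $P_m(B(c,r))\ge1-6^{-L}$ and $|c|\le2^{2^m}\varepsilon/8$, then $|y_m-c|\le\varepsilon/8$ with probability at least $1-2^{-m}$.*

*Proof of Theorem 3.1.* Call the check in round $m$ *reliable* if its average is within $6^{-L}$ of (7) at $y=y_m$. Since $|D_m|\le2^L$, Chebyshev's inequality shows that it is unreliable with probability at most $4^L36^L/(288^L2^m)=2^{-L-m}$.

If a reliable check succeeds, then (7) is at most $4\cdot6^{-L}$. The integrand exceeds $3^{-L}$ outside $B(y_m,\varepsilon)$, so
$$P_m\big(B(y_m,\varepsilon)^c\big)\le4\cdot2^{-L}\le\delta/2 .$$
Consequently,
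$$\mathbb P(T<\infty,\ |Y-X|>\varepsilon)=\sum_{m\ge1}\mathbb E\big[\mathbf 1_{\{T=m\}}P_m(B(y_m,\varepsilon)^c)\big]\le\frac\delta2+\sum_{m\ge1}2^{-L-m}\le\delta .$$

Next suppose that $P_m(B(c,r))\ge1-6^{-L}$ and $|y_m-c|\le\varepsilon/8$. Then $B(c,r)\subset B(y_m,\varepsilon/6)$. Hence (7) is at most $72^{-L}+6^{-L}\le2\cdot6^{-L}$, and a reliable check succeeds. For $c_1,\dots,c_K\in B(0,R)$ and $2^{2^m}\ge8R/\varepsilon$, Lemma 1 therefore gives
$$\mathbb P(X\in A,\ T>m)\le e^{-m/b}+6^LK\kappa^m+2^{1-m}. \tag{9}$$
The right side tends to zero as $m\to\infty$, and every bounded set is contained in a set of the form $A$. Thus $T<\infty$ almost surely, which completes the proof of the first claim.

For the second claim, take the least $m\ge1$ such that $2^{2^m}\ge8R/\varepsilon$ and each term in (9) is at most $\delta/3$. By (2),
$$m\le1+\max\Big\{b\log\frac3\delta,\ \ (1+\gamma)\frac{\log(3\cdot6^LK/\delta)}{\log(16q)},\ \ \log_2\frac6\delta,\ \ \log_2\log_2\Big(2+\frac{8R}\varepsilon\Big)\Big\}.$$
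Hence $(16q)^m\le C\delta^{-C}\big(K^{1+\gamma}+\log^C(3+R/\varepsilon)\big)$ for some $C=C(\gamma)$. The number of evaluations in the first $m$ rounds is at most
$$\sum_{k\le m}(2q)^k\big(2+256\,d\,8^k+(L+1)288^L2^k\big)\le C\delta^{-C}d\,(16q)^m .$$
The claim follows after enlarging $C$, in particular so that $C\ge32q$. ∎

*Proof of Lemma 1.*

1\. Say that a point $c$ *agrees* with measurement $j$ if $W_j\cdot c-\theta_j$ is within $2b/q$ of $2\pi\mathbb Z$. Say that $c$ *passes* if it agrees with at least $(1-8/b)m$ of the first $m$ measurements. Modulo $2\pi$ we have
$$W_j\cdot c-\theta_j=W_j\cdot(c-X)-\xi_j .$$
Given $X$, the agreement events of a fixed $c$ are therefore independent.

Suppose that $|c-X|\le r/q$. Since $F(u)\le\pi^2/(qu)^2$ on $[-\pi,\pi]$, we have $\mathbb P(|\xi_j|>b/q)\le\pi/b$. The Gaussian variable $W_j\cdot(c-X)$ has variance at most $q^{-2}$. So $c$ disagrees with probability at most $\pi/b+b^{-2}\le4/b$. By Chernoff's bound, it fails to pass with probability at most $e^{-m/b}$.

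Suppose instead that $|c-X|>r$. Then $W_j\cdot(c-X)$ has variance greater than one. By unimodality, its density modulo $2\pi$ is at most $(2\pi)^{-1}+(2\pi)^{-1/2}<1$. So $c$ agrees with probability at most $4b/q$. A union bound over subsets of the measurements shows that it passes with probability at most $2^m(4b/q)^{(1-8/b)m}=\kappa^m$.

Let $H$ be the event that some $c_k$ passes, and let $\hat c$ be the first one that does. We have shown that
$$\mathbb P(X\in A,\ H^c)\le e^{-m/b},\qquad\mathbb E\big[\mathbf 1_HP_m(B(\hat c,r)^c)\big]=\mathbb P(H,\ |X-\hat c|>r)\le K\kappa^m .$$
The equality holds because $H$ and $\hat c$ are determined by the measurements. Markov's inequality gives $\mathbb P(H\cap E_m^c)\le6^LK\kappa^m$, and the claim follows.

2\. Suppose that $|y-c|\le s$ with $s\ge\varepsilon/4$, so that $r\le s/8$. For $x\in B(c,r)$, the integrand in (6) differs from $c-y$ by at most
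$$|x-c|+\frac{|x-y|^3}{32s^2}\le\frac s8+\frac{(9/8)^3}{32}\,s\le0.17s .$$
For any other $x$, it differs from $c-y$ by at most $4e^{-1/2}s+s\le3.5s$. As $L\ge4$, we obtain $|y+\mathbb E_GV_m(y,s)-c|\le s/4$.

Moreover, $\mathbb E_G|V_m(y,s)|^2\le16s^2d$. The average in Step 2 is thus within $s/4$ of its mean, except with probability $4^{-m}$. In that case the updated point is within $s/2$ of $c$. The assumption $|y-c|\le s$ holds initially, so the claim follows by induction and a union bound over the $2^m$ steps. ∎

## B Proofs of Theorem 3.2 and Corollary 3.3

In this section, $C$ denotes universal constants, except in the proof of the corollary. Let $\mathcal E_n$ be the set of real-valued functions on $\mathbb Z^d$ of the form
$$f(x)=\sum_{k=1}^n\alpha_ke^{iz_k\cdot x},\qquad\alpha_k\in\mathbb C,\quad z_k\in\mathbb R^d .$$
The proof relies on the following lemma, which is established at the end of the section. It places no restriction on the coefficients or on the separation of the frequencies.

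**Lemma 2.** *For all positive integers $n,d,R_0$ there are points $y_1,y_2,\ldots\in\mathbb Z^d$ and weights $s_1,s_2,\ldots>0$ such that*
$$\sum_{j\ge1}s_j\sqrt{\log(4j)}\le Cn\sqrt d\,\log^{5/2}(4ndR_0)$$
*and*
$$f(x)^2\le\sum_{j\ge1}s_j^2f(y_j)^2\qquad\text{for all }f\in\mathcal E_n\text{ and all }x\in\mathbb Z^d\text{ with }|x|_\infty\le R_0 .$$

*Proof of Theorem 3.2.* Put $\ell=\log(dKR/\rho)$. Since $K\ge2$, we have $R>3\varepsilon/2$ and hence $\ell\ge1$. After rescaling $\mathbb R^d$, we may assume that $\rho=\sqrt d$. Replace each $x_i$ by a nearest point of $\mathbb Z^d$, again denoted $x_i$. This moves it by at most $\rho/2$, so the new points have pairwise distances greater than $2\varepsilon$.

*Step 1: a random target.* Apply Lemma 2 with $2n+1$ in place of $n$ and with $R_0=\lceil R\rceil$. Set
$$\lambda=\frac1{8\log K},\qquad\sigma_j=\frac{s_j}{\sqrt\lambda},\qquad t_j=2\sqrt{\log(4j)},\qquad\beta=\frac\eta{10}.$$
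For bounded functions define the semi-inner product $\langle f,f'\rangle=\sum_j\sigma_j^2f(y_j)f'(y_j)$. Since $n\le K$, the lemma gives
$$\sum_j\sigma_jt_j\le Cn\sqrt d\,\ell^3,\qquad\max_i f(x_i)^2\le\lambda\langle f,f\rangle\quad\text{for }f\in\mathcal E_{2n+1}. \tag{10}$$
Take independent variables $\chi_i\sim\operatorname{Bernoulli}(\beta)$ and $g_j\sim\mathcal N(0,1)$, and put
$$\mu=\sum_{i=1}^K\chi_i\delta_{x_i}+\sum_{j\ge1}\sigma_j(t_j+g_j)\delta_{y_j},\qquad A=\{x_i:\chi_i=1\}.$$
Almost surely, $\mu$ is a finite signed measure of nonzero total mass. We answer a request at $z$ with $\int e^{iz\cdot x}\mu(\mathrm dx)/\mu(\mathbb R^d)$.

Let $\Omega_0$ be the event that $|g_j|\le t_j$ for all $j$ and $|A|\ge\beta K/2$. If $c$ is small, the assumption $n\ge1$ implies $\beta K\ge16$. The Gaussian tail bound and Chebyshev's inequality then give
$$\mathbb P(\Omega_0^c)\le\sum_j\frac2{16j^2}+\frac4{\beta K}\le\frac12 .$$
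On $\Omega_0$ the measure $\mu$ is nonnegative. By (10), its second part has mass at most $2Cc\eta^2K$, which is at most $\eta\beta K/2\le\eta|A|$ for small $c$. Hence $P=\mu/\mu(\mathbb R^d)$ is a probability measure with $P(A)\ge1-\eta$, and the answers are values of $\Phi_P$.

*Step 2: no single $\chi_i$ has much influence on the output.* We claim that the events $B_i=\{|Y-x_i|\le\varepsilon\}$ satisfy
$$\mathbb P(B_i\mid\chi_i=1)\le e\,\mathbb P(B_i\mid\chi_i=0)+1/K. \tag{11}$$
The argument is of the kind used for adaptive Gaussian mechanisms in differential privacy [9]. We do not condition on $\Omega_0$ in this step.

Fix $i$, the seed of the algorithm and all $\chi_{i'}$ with $i'\ne i$. Write $\mu(f)=\int f\,\mathrm d\mu$. The output is a function of $\mu(f_1),\dots,\mu(f_{2n+1})$, where $f_1=1$ and the other $f_k$ are the functions $\cos(z\cdot x)$ and $\sin(z\cdot x)$ for the requested arguments $z$. If the algorithm stops early, we pad the list with requests at $0$. Each $f_k$ is determined by the preceding values, and the real span of the $f_k$ lies in $\mathcal E_{2n+1}$.

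Apply the Gram–Schmidt procedure to $f_1,f_2,\dots$ to obtain $u_1,u_2,\dots$. If a residual has norm zero, it vanishes at all $y_j$ and, by (10), at all $x_{i'}$. The corresponding value $\mu(f_k)$ is then determined by the earlier ones, and we set $u_k=0$.

Let $\mu_0$ be the deterministic measure obtained from $\mu$ by setting $\chi_i$ and all $g_j$ to zero, and put $v_k=u_k(x_i)$. For $u_k\ne0$ define
$$Z_k=\mu(u_k)-\mu_0(u_k)=\chi_iv_k+\sum_j\sigma_ju_k(y_j)g_j .$$
For $u_k=0$ let $Z_k$ be an independent standard normal variable. Then $u_k$ is a function of $Z_1,\dots,Z_{k-1}$, and $Y$ is a function of $Z=(Z_k)_k$. These functions do not depend on $\chi_i$.

The nonzero vectors $(\sigma_ju_k(y_j))_j$ are orthonormal in $\ell^2$. Conditioning a standard Gaussian sequence on its components in finitely many directions leaves the orthogonal components standard Gaussian. By induction, given $\chi_i$ and $Z_1,\dots,Z_{k-1}$, the variable $Z_k$ has law $\mathcal N(\chi_iv_k,1)$. Furthermore, applying (10) to $f=\sum_kv_ku_k$ gives $(\sum_kv_k^2)^2\le\lambda\sum_kv_k^2$. Thus, on every run,
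$$\sum_kv_k^2\le\lambda\le1 .$$

The log-likelihood ratio of $Z$ for $\chi_i=1$ against $\chi_i=0$ equals $M+\frac12\sum_kv_k^2$, where $M=\sum_kv_k(Z_k-v_k)$. Given $\chi_i=1$, the variable $\exp(sM-\frac{s^2}2\sum_kv_k^2)$ has mean one for every $s$. Taking $s=1/(2\lambda)$ yields
$$\mathbb P(M>1/2\mid\chi_i=1)\le e^{-1/(8\lambda)}=1/K .$$
On $\{M\le1/2\}$ the likelihood ratio is at most $e$. Averaging over the variables that were fixed proves (11).

*Step 3: conclusion.* The events $B_i$ are disjoint, so $\sum_i\mathbb P(B_i\mid\chi_i=0)\le1/(1-\beta)$. By (11),
$$\mathbb P\big(\operatorname{dist}(Y,A)\le\varepsilon\big)=\beta\sum_i\mathbb P(B_i\mid\chi_i=1)\le\beta\Big(\frac e{1-\beta}+1\Big)\le4\beta .$$
Conditionally on $\Omega_0$, this probability is at most $8\beta<\eta$. Some realization of $(\chi,g)$ in $\Omega_0$ therefore gives the required $P$ and $A$. ∎

*Proof of Corollary 3.3.* A maximal subset of $S$ with pairwise distances greater than $3\varepsilon$ has at least $N(S,3\varepsilon)$ points. Apply Theorem 3.2 to exactly that many of them, with $\eta=\delta/3$. The resulting $P$ satisfies (8), and every coupling has $\mathbb P(|Y-X|>\varepsilon)\ge1-2\delta/3>\delta$. This proves the lower bound.

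For the upper bound, let $C_0$ be the constant of Theorem 3.1 and take $C\ge2C_0$. The set in (8) is covered by $N(S,\varepsilon/C)$ balls of radius $\varepsilon/C_0$ centred in $S$. Run Algorithm 1 with $\delta/3$ in place of $\delta$, and output $0$ if it is about to exceed the bound of Theorem 3.1. The total error probability is at most $\delta/3+\delta/3+\delta/3$. The last statement of the corollary follows because $\gamma$ is arbitrary. ∎

*Proof of Lemma 2.* For a finitely supported $g:\mathbb Z^d\to\mathbb R$, put
$$\hat g(t)=\sum_xg(x)e^{-it\cdot x},\qquad\|g\|_{\mathbb A}=(2\pi)^{-d}\int_{[0,2\pi]^d}|\hat g(t)|\,\mathrm dt .$$
Fourier inversion gives $\sup|g|\le\|g\|_{\mathbb A}$. For $l\ge1$ let
$$R_l=(2d)^lR_0,\qquad Q_l=\{1,\dots,R_l\}^d,\qquad w_l(x)=\prod_{i=1}^d\big(1-|x_i|/R_l\big)_+ .$$
The number of pairs $(u,v)\in Q_l^2$ with $u-v=x$ is $R_l^dw_l(x)$. Thus $\nu_l=R_l^{-d}w_l$ is a probability measure on $\{|x|_\infty\le R_l\}$. For $l\ge0$ we also have
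$$\tfrac12\le\big(1-\tfrac1{2d}\big)^d\le w_{l+1}(x)\le1\qquad\text{if }|x|_\infty\le R_l. \tag{12}$$
For $f\in\mathcal E_n$ write $a_l=(\int f^2\,\mathrm d\nu_l)^{1/2}$.

*Step 1: a rank bound.* We show that
$$\|w_lf\|_{\mathbb A}\le\sqrt n\,a_l. \tag{13}$$
The real matrix $(f(u-v))_{u,v\in Q_l}$ has rank at most $n$, because each exponential contributes a matrix of rank one. Its Frobenius norm is $R_l^da_l$. Write its singular value decomposition as $\sum_km_k\phi_k\psi_k^\intercal$, with unit vectors $\phi_k,\psi_k$. Then $\sum_km_k\le\sqrt nR_l^da_l$, and
$$R_l^d\,\widehat{w_lf}(t)=\sum_{u,v\in Q_l}f(u-v)e^{-it\cdot(u-v)}=\sum_km_k\hat\phi_k(t)\overline{\hat\psi_k(t)} .$$
The Cauchy–Schwarz inequality and Parseval's identity give (13).

*Step 2: sampling at one scale.* We need an estimate of the type introduced in [16], which we take from [18, Theorem 1]. Let $\mathcal H$ be a class of functions from a finite set $\mathcal X$ to $[-1,1]$, and let $\nu$ be a probability measure on $\mathcal X$. For independent uniform signs $\epsilon_j$, put
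$$\mathcal R_N=\max_{y_1,\dots,y_N\in\mathcal X}\mathbb E\sup_{g\in\mathcal H}\Big|\frac1N\sum_{j=1}^N\epsilon_jg(y_j)\Big| .$$
Apply that theorem with the squared loss and confidence $1/2$, and bound its cross term by the inequality of arithmetic and geometric means. For $N\ge3$, this gives points $y_1,\dots,y_N\in\mathcal X$ such that
$$\int g^2\,\mathrm d\nu\le\frac2N\sum_{j=1}^Ng(y_j)^2+C\Big(\mathcal R_N^2\log^3N+\frac1N\Big)\qquad\text{for all }g\in\mathcal H. \tag{14}$$

Take $\mathcal X=\{x\in\mathbb Z^d:|x|_\infty\le R_l\}$ and $\nu=\nu_l$. Let $\mathcal H$ consist of the restrictions to $\mathcal X$ of all $g$ with $\|g\|_{\mathbb A}\le1$. By Fourier inversion, the supremum in $\mathcal R_N$ is at most $\sup_t|N^{-1}\sum_j\epsilon_je^{it\cdot y_j}|$. This function of $t$ is $dR_l$-Lipschitz for $|\cdot|_\infty$. Up to an error $1/N$, we may thus restrict $t$ to a grid of at most $(8dR_lN)^d$ points. The sub-Gaussian maximal inequality gives
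$$\mathcal R_N^2\le Cd\log(8dR_lN)/N .$$
So the last term of (14) is at most $Cd\log^4(8dR_lN)/N$.

Let $\ell_0=\log(4ndR_0)$ and $N_l=\lceil C_1nd\,(l\ell_0)^4\rceil$. Then $\log(8dR_lN_l)\le(C+\log C_1)\,l\ell_0$. For a sufficiently large universal $C_1$, the last term of (14) is therefore at most $1/(16n)$. By homogeneity, we obtain points $y_{l,1},\dots,y_{l,N_l}$ such that every finitely supported real $g$ satisfies
$$\int g^2\,\mathrm d\nu_l\le\frac2{N_l}\sum_{j=1}^{N_l}g(y_{l,j})^2+\frac{\|g\|_{\mathbb A}^2}{16n}. \tag{15}$$

*Step 3: iteration over the scales.* Let $f\in\mathcal E_n$ and $e_l^2=N_l^{-1}\sum_jf(y_{l,j})^2$. Apply (15) to $g=w_{l+1}f$. By (12) and (13),
$$\tfrac14a_l^2\le2e_l^2+\tfrac1{16}a_{l+1}^2,\qquad\text{that is,}\qquad a_l^2\le8e_l^2+\tfrac14a_{l+1}^2 .$$
The frequencies of $f$ are real, so $f$ is bounded and $4^{-l}a_l^2\to0$. Iterating gives $a_1^2\le32\sum_{l\ge1}4^{-l}e_l^2$. For $|x|_\infty\le R_0$, another application of (12) and (13) yields
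$$f(x)^2\le4\|w_1f\|_{\mathbb A}^2\le4na_1^2\le128\,n\sum_{l\ge1}4^{-l}e_l^2 .$$
List the points $y_{l,j}$ in order of increasing $l$, and give those of level $l$ the weight $2^{-l}(128n/N_l)^{1/2}$. The last display is then the second assertion of the lemma. A point of level $l$ has index at most $lN_l$ in this list. Hence
$$\sum_js_j\sqrt{\log(4j)}\le\sum_{l\ge1}2^{-l}\sqrt{128\,nN_l\log(4lN_l)}\le Cn\sqrt d\,\ell_0^{5/2},$$
which is the first assertion. ∎

## C Proof of Theorem 4.1

The jumps of our stable distribution will lie near rays through the points of a random lattice. Densities with a hidden periodic structure are a familiar source of hard instances; see for example [2]. Here we choose a band-limited envelope, so that most evaluations coincide exactly with those of a fixed reference distribution.

Let $\zeta_1,\dots,\zeta_d$ be independent with density $\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. This density has variance $12$, and its characteristic function vanishes outside $(-1,1)$. Thus $Z=\sqrt d\,(\zeta_1,\dots,\zeta_d)$ is symmetric, $\mathbb E|Z|^2=12d^2$, and its characteristic function $\Phi_Z$ vanishes for $|z|\ge1$. For $0<\tau\le1/2$ put
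$$a=\sqrt{12}\,d/\tau,\qquad r_1=d/20 .$$

**Lemma 3.** *Let $d\ge2$. There are a random closed set $\mathcal L\subset\mathbb R^d$ and a random probability density $p$ with the following properties, where $J$ has density $p$ given $(\mathcal L,p)$.*

1. *Every realization of $p$ satisfies $\int|x|^2p(x)\,\mathrm dx=a^2$. Moreover, $\mathbb P(|J|\le2a,\ \operatorname{dist}(J,\mathcal L)\le r_1)\ge1/2$.*
2. *For each fixed $z$, the conditional law of $z\cdot J$ equals the law of $z\cdot Z/\tau$, except with probability at most $281^d\tau^{d-1}$.*
3. *Let $\mathcal C$ be the set of $y$ for which the segment $\mathbb Ry\cap B(0,3a)$ comes within $2r_1$ of $\mathcal L$. For each fixed $y$, we have $\mathbb P(y\in\mathcal C)\le560\cdot2^{-d}/\tau$.*

*Proof of Theorem 4.1.* Given $(\mathcal L,p)$, let $P$ have characteristic function $\exp(-\int|z\cdot x/a|^\alpha p(x)\,\mathrm dx)$. Its spectral measure has mass $\int|x/a|^\alpha p(x)\,\mathrm dx\le1$, so $P\in\mathcal S_{\alpha,d}$.

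Let $Y$ be the output on input $\Phi_P$. Let $Y_0$ be the output, with the same seed, on the fixed input $\exp(-\mathbb E|z\cdot Z/(\tau a)|^\alpha)$. This reference run is independent of $(\mathcal L,p)$, and $Y=Y_0$ if the two inputs agree at every argument it requests. Parts 2 and 3 of Lemma 3 give
$$\mathbb P(Y\in\mathcal C)\le n\,281^d\tau^{d-1}+560\cdot2^{-d}/\tau. \tag{16}$$

We now bound the left side from below. Define $k_\alpha$ by $|s|^\alpha=k_\alpha\int_{\mathbb R}(1-\cos ts)|t|^{-1-\alpha}\mathrm dt$. Splitting this integral at $|t|=1$ shows that, given $(\mathcal L,p)$, we can represent $X\sim P$ as
$$X=\sum_{i=1}^{N_0}t_iJ_i/a+X' .$$
The variables on the right are conditionally independent. The count $N_0$ is Poisson with mean $2k_\alpha/\alpha$, and the $J_i$ have density $p$. The $t_i$ are symmetric with $\mathbb P(|t_i|\ge t)=t^{-\alpha}$ for $t\ge1$, and $\mathbb E|X'|^2=2k_\alpha/(2-\alpha)$.

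Put $M_\alpha=(4k_\alpha/(2-\alpha))^{1/2}$, so that $\mathbb P(|X'|\le M_\alpha)\ge1/2$ for every $p$. Let
$$t_*=a(M_\alpha+1)/r_1=20\sqrt{12}\,(M_\alpha+1)/\tau .$$
By part 1 of Lemma 3, the event
$$E=\big\{N_0=1,\ |t_1|\ge t_*,\ |X'|\le M_\alpha,\ |J_1|\le2a,\ \operatorname{dist}(J_1,\mathcal L)\le r_1\big\}$$
has probability at least $c_\alpha'\tau^\alpha$, where $c'_\alpha>0$ depends only on $\alpha$.

On $E$, every $y\in B(X,1)$ satisfies $|ay/t_1-J_1|\le a(M_\alpha+1)/t_*=r_1$. Hence $ay/t_1$ lies in $B(0,3a)$ and within $2r_1$ of $\mathcal L$, which means that $y\in\mathcal C$. Applying $(1,\delta)$-accuracy for each realization of $(\mathcal L,p)$ and averaging, we obtain
$$\mathbb P(Y\in\mathcal C)\ge c_\alpha'\tau^\alpha-\delta .$$

Choose $\tau=(3\delta/c_\alpha')^{1/\alpha}$, which is at most $1/2$ for small $\delta$. If $d\ge C_\alpha\log(1/\delta)$ with $C_\alpha$ large, then $560\cdot2^{-d}\le\delta\tau$. Comparison with (16) gives
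$$n\ge\delta\tau\,(281\tau)^{-d}\ge(562\tau)^{-d},$$
which is the lower bound.

For the converse, let $X\sim P\in\mathcal S_{\alpha,d}$. Splitting the Lévy measure at radius $R$ and applying Chebyshev's inequality to the small jumps gives
$$\mathbb P(|X|>R)\le2k_\alpha\big(\alpha^{-1}+(2-\alpha)^{-1}\big)R^{-\alpha}.$$
So (8) holds for $S=B(0,R)$, with $R$ a multiple of $\delta^{-1/\alpha}$ depending only on $\alpha$. Apply Corollary 3.3 with $\varepsilon=1$ and use $N(S,1/C)\le(1+2CR)^d$. Since $d\ge C_\alpha\log(1/\delta)$, the remaining factors can be absorbed into $C_{\alpha,\gamma}^d$. ∎

*Proof of Lemma 3.* Let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball. By the Minkowski–Hlawka theorem [17], for $d\ge2$ and any $v>v_d$ there is a lattice of covolume $v$ with no nonzero point in $B(0,1)$. Fix such a lattice $\Gamma$ with $v=2v_d$. The lattice
$$\Gamma'=\{x:\ k\cdot x\in2\pi\mathbb Z\text{ for all }k\in\Gamma\}$$
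has covolume $v'=(2\pi)^d/(2v_d)$.

Let $O$ be a Haar distributed orthogonal matrix. Given $O$, let $U$ be uniform on a fundamental cell of $O\Gamma'$, and put $\mathcal L=O\Gamma'+U$. Write $p_t$ for the density of $Z/t$ and define
$$h(x)=v'\sum_{w\in\mathcal L}p_{140}(x-w),\qquad p=p_\tau h .$$
The function $h$ is nonnegative and periodic. Computing its Fourier coefficients shows that, almost everywhere,
$$h(x)=\sum_{k\in O\Gamma,\ |k|<140}\Phi_Z(k/140)\,e^{ik\cdot(x-U)} .$$
Therefore
$$\int e^{iz\cdot x}p(x)\,\mathrm dx=\sum_{k\in O\Gamma,\ |k|<140}\Phi_Z(k/140)\,e^{-ik\cdot U}\,\Phi_Z\big((z+k)/\tau\big). \tag{17}$$

1\. For $|z|<1/2$, only the term $k=0$ contributes to (17). Hence $p$ is a probability density with the same second moments as $Z/\tau$. In particular, $\mathbb P(|J|>2a)\le1/4$.

For fixed $x$ and $O$, the point $x-U$ is uniform modulo $O\Gamma'$. Unfolding the sum that defines $h$ gives
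$$\mathbb E_U\big[h(x)\mathbf 1_{\{\operatorname{dist}(x,\mathcal L)>r_1\}}\big]=\mathbb P_Z\big(\operatorname{dist}(Z/140,O\Gamma')>r_1\big)\le\mathbb P(|Z|>7d)\le\frac{12}{49}.$$
Integrating against $p_\tau(x)\,\mathrm dx$ yields $\mathbb P(\operatorname{dist}(J,\mathcal L)>r_1)<1/4$, and the claim follows.

2\. We may assume that $z\ne0$. Suppose that the line $\mathbb Rz$ has distance greater than $\tau$ from every nonzero $k$ in (17). Then (17) equals $\Phi_Z(\cdot/\tau)$ on that whole line, so $z\cdot J$ has the law of $z\cdot Z/\tau$.

Balls of radius $1/2$ around the points of $\Gamma$ are disjoint, so (17) has at most $281^d$ terms. For a fixed nonzero $k_0\in\Gamma$, let $\varphi$ be the angle between $Ok_0$ and $z$. Then $\sin^2\varphi$ has the $\operatorname{Beta}(\frac{d-1}2,\frac12)$ distribution. The substitution $u=\tau^2u'$ in its distribution function gives $\mathbb P(\sin\varphi\le\tau)\le\tau^{d-1}$. Since $|k_0|>1$, this bounds the probability that $Ok_0$ is within $\tau$ of $\mathbb Rz$. A union bound proves the claim.

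3\. The segment is covered by at most $4a/r_1\le280/\tau$ balls of radius $r_1$. If $y\in\mathcal C$, one of the concentric balls of radius $3r_1$ contains a point of $\mathcal L$. Because $U$ is uniform, the expected number of points of $\mathcal L$ in such a ball is
$$\frac{v_d(3r_1)^d}{v'}=2v_d^2\Big(\frac{3r_1}{2\pi}\Big)^d\le2\Big(\frac{3e}{20}\Big)^d\le2\cdot2^{-d}.$$
Summing over the balls completes the proof. ∎
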